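# Sharp thresholds for the long-time concentration and universality of nonconvex gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generalized single-index models with $m$ samples in dimension $n$, Han (2025) showed that gradient descent follows a deterministic trajectory, the Gaussian theoretical gradient descent. His guarantee requires an amplification factor $\mathcal B$ to stay below $(n\wedge\phi)^{1/2}$, where $\phi=m/n$.

We determine how far this condition can be relaxed for losses with a bounded smooth derivative. The true limit is $\phi\wedge n^{1/2}$. The approximation holds up to this limit, apart from logarithmic factors, and at the limit the two trajectories can approach different minimizers.

For random initialization through a saddle we identify the discrepancy exactly: gradient descent follows the theoretical trajectory started from an explicitly shifted point. The shift has two parts. One comes from data reuse and gives the sample threshold $m\asymp n^{1+1/(2k-2)}$, with no logarithmic gap, where $k\ge2$ is an integer determined by the model. All the thresholds $n^{3/2},n^{5/4},n^{7/6},\dots$ occur in noiseless Gaussian regression. The other part comes from the third moment of the design, and changes the limiting probability of recovering the signal even when $m\gg n^2$.

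## 1. Introduction

### 1.1. Overview

Consider $m$ independent observations $Y_i=\mathcal F(\langle X_i,\mu_*\rangle,\xi_i)$ with features $X_i\in\mathbb R^n$, and run gradient descent on a loss $\mathsf L$:
$$\mu^{(t+1)}=\mu^{(t)}-\frac\eta m\sum_{i=1}^m\partial_1\mathsf L\big(\langle X_i,\mu^{(t)}\rangle,Y_i\big)X_i. \tag{1.1}$$
Replacing the average by its expectation under Gaussian features gives the *Gaussian theoretical gradient descent* $u_*^{(t)}$ of Han [10].

Let $\phi=m/n$. Under convergence and regularity hypotheses on $u_*^{(t)}$, [10, Theorem 3.1] shows that, for designs with independent standardized sub-Gaussian entries,
$$\|\mu^{(t)}-u_*^{(t)}\|\le\frac{\mathrm{polylog}(n)\,\mathcal B}{(n\wedge\phi)^{1/2}}\qquad\text{provided that}\qquad\mathcal B\le\frac{(n\wedge\phi)^{1/2}}{\mathrm{polylog}(n)}. \tag{1.2}$$
The *universality cost* $\mathcal B$, defined in (2.1), measures how much negative curvature amplifies errors along the trajectory.

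When a random initial overlap of order $n^{-1/2}$ must be amplified by a saddle, $\mathcal B\asymp n^{1/2}$. For phase retrieval, [10, Theorem 4.3] covers this case under two further conditions, $m\ge n^2\,\mathrm{polylog}(n)$ and $\mathbb EX_{ij}^3=0$. Simulations in [10] lead to the conjecture that both reflect real obstructions. For Gaussian phase retrieval, on the other hand, $n\,\mathrm{polylog}(n)$ samples are enough [5].

**Question 1.** *How large can $\mathcal B$ be before the Gaussian theoretical gradient descent stops describing (1.1)? From a random initialization, how many samples does the description need, and does the third moment matter?*

### 1.2. Sharp thresholds

We answer Question 1 when the derivative of the loss is bounded and smooth.

First, $(n\wedge\phi)^{1/2}$ in the condition of (1.2) can be replaced by $\phi\wedge n^{1/2}$ (Theorem 2.1), and by nothing of larger order (Theorem 3.2). The counterexample satisfies all the other hypotheses of [10, Theorem 3.1].

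Second, suppose the theoretical trajectory passes a saddle orthogonal to $\mu_*$. We show that (1.1) follows the theoretical trajectory started at $\mu^{(0)}+\Delta_n\mu_*$ (Theorem 2.3). For the signal $\mu_*=\mathbf 1_n/\sqrt n$ used in the simulations of [10],
$$\Delta_n=\frac{A}{\phi^{k-1}}+\frac{B\,\mathbb EX_{11}^3}{\sqrt n}, \tag{1.3}$$
with explicit constants $A,B$. In regression with link $\varphi$ and squared loss, $k$ is the smallest integer with $\mathbb E[G\varphi(G)^k]\ne0$, where $G\sim\mathcal N(0,1)$.

Comparing (1.3) with the initial overlap has two consequences.

- If $A\ne0$ and the third moment vanishes, the unshifted approximation holds **if and only if $m\gg n^{1+1/(2k-2)}$** (Corollary 2.4). For every $k\ge2$ we construct a link for which the theory predicts recovery with probability $1/2$, while below this threshold gradient descent recovers $\mu_*$ with probability tending to zero (Theorem 3.1).
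- For the same links, a nonzero third moment moves the limiting recovery probability away from $1/2$ above the threshold. So two matching moments do not give long-time universality, even for a completely delocalized signal.

The first term of (1.3) arises because each step moves the prediction for sample $i$ by an amount of order $1/\phi$ that depends on $Y_i$. This feedback first correlates with $\langle X_i,\mu_*\rangle$ at order $\phi^{1-k}$.

The bias is much smaller than the fluctuation $\phi^{-1/2}$ of the iterate, and it must be computed along an unstable trajectory. We do this by prescribing the component of the iterate in the plane of $\mu_*$ and $\mu^{(0)}$, which removes the instability. The resulting estimates hold simultaneously for all prescribed paths, and hence for the path actually taken.

### 1.3. Further related literature

#### 1.3.1. Data reuse

The observation that reusing a sample transforms its label, and in particular creates powers of it, is due to Dandi et al. [8], Lee et al. [12] and Arnaboldi et al. [1]. They use it to beat the rates given by the information exponent of [2]. Closest in mechanism is Tsiolis et al. [16], where powers of the label compete in online algorithms and produce transitions in the learning rate. These papers use each sample a bounded number of times. Here every sample is reused at every step, and the label powers decide which minimizer is reached.

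Kovačević et al. [11] analyze full-batch gradient descent over logarithmic times for a truncated quadratic link and Gaussian design. That link is even, so $k=\infty$.

#### 1.3.2. Mean-field theory and universality

Our recursion (4.3) is a version of the single-sample equation of dynamical mean-field theory [3, 7]. Fixed-time limits of that kind do not resolve overlaps of order $n^{-1/2}$. Such overlaps are resolved for approximate message passing in Gaussian phase retrieval in [6]. A failure of universality for sparse signals appears in [18].

Our proofs use the leave-one-out method [9, 13, 5, 10], uniform concentration as in [14], Lindeberg's principle [4], and Stein's equation. We know of no earlier derivation of the shift (1.3) or of the resulting thresholds.

### 1.4. Organization

Section 2 states the general results and Section 3 the lower bounds in regression. Section 4 proves the main technical estimate. Sections 5 and 6 prove the results of Sections 2 and 3. Appendix A contains two auxiliary lemmas.

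### 1.5. Notation

We write $\ell=\log n$, $\epsilon_n=(n\wedge\phi)^{-1/2}$ and $x_-=\max(-x,0)$. Norms are Euclidean for vectors and spectral for matrices. The variables $G,W\sim\mathcal N(0,1)$ and $\xi\sim\xi_1$ are independent of each other and of the data. The standard normal distribution function is $\Phi$, and $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$. The $j$-th Taylor coefficient at $\theta=0$ is denoted $[\theta^j]$.

Constants may depend on the laws of the entries and the noise, on $\mathsf L,\mathcal F,\eta$, and on the numbers $c_0,\beta_0$ below. The notation $x=\tilde O(y)$ means $\|x\|\le\ell^Cy$, and $n$ is always sufficiently large.

We always have $\phi\ge\ell^{c_1}$. The constant $c_1$ is chosen last, and no other exponent depends on it. Any given term $\tilde O(\epsilon_n)$ can therefore be made smaller than a prescribed negative power of $\ell$.

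## 2. Main abstract results

### 2.1. Definitions and assumptions

Put $S(x,z,\xi)=\partial_1\mathsf L(x,\mathcal F(z,\xi))$. Primes denote derivatives in $x$, and $S(x)$ abbreviates the random function $S(x,G,\xi)$.

**Assumption A.** Fix $c_0\ge2$.

- **(A1)** The $X_{ij}$ are i.i.d. with a fixed sub-Gaussian law of mean $0$, variance $1$ and third moment $\kappa_3$. The $\xi_i$ are i.i.d. with a fixed law and independent of $X$.
- **(A2)** $S$ is smooth in $(x,z)$. It is bounded, and so is each of its partial derivatives in $(x,z)$. The step size $\eta\in(0,1)$ is fixed, with $\eta\|S'\|_\infty\le1/2$.
- **(A3)** $\mu^{(0)}=a_0\mu_*+b_0\nu$ is deterministic, $\mu_*$ and $\nu$ are orthonormal, and
$$\sqrt n\|\mu_*\|_\infty\vee\sqrt n\|\nu\|_\infty\vee\|\mu^{(0)}\|\vee\log m\le\ell^{c_0}.$$

A random initialization is always independent of the data, and we treat it by conditioning.

With $\mathsf Z\sim\mathcal N(0,I_n)$, let
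$$g(u)=\mathbb E\big[S(\langle\mathsf Z,u\rangle,\langle\mathsf Z,\mu_*\rangle,\xi)\mathsf Z\big],\qquad H=\nabla g,\qquad\tau(u)=\mathbb ES'(\langle\mathsf Z,u\rangle,\langle\mathsf Z,\mu_*\rangle,\xi).$$
The theoretical trajectory is $u_*^{(t+1)}=u_*^{(t)}-\eta g(u_*^{(t)})$ with $u_*^{(0)}=\mu^{(0)}$. Its universality cost is
$$\mathcal B(t)=\sum_{s=0}^{t-1}\prod_{r=s}^{t-1}\Big(1+\eta\big[\lambda_{\min}H(u_*^{(r)})\big]_-\Big). \tag{2.1}$$

These definitions differ from those of [10] in two small ways. There, each factor in (2.1) contains an extra $\ell^{-100}$, which changes $\mathcal B(t)$ by at most a factor $e$ for $t\le\ell^{100}$. Also, the noise is averaged over its empirical law. Our counterexamples are noiseless, so this second difference does not affect them.

### 2.2. The admissible universality cost

**Theorem 2.1.** *Suppose Assumption A holds. Let $1\le T\le\ell^{c_0}$, and suppose*
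$$\prod_{r=s}^{t-1}\big(1-\eta\tau(u_*^{(r)})\big)\le\ell^{c_0}\qquad\text{for all }s\le t\le T. \tag{2.2}$$
*There are constants $c_1,c_2$ with the following property. If $\mathcal B(T)\le(\phi\wedge n^{1/2})/\ell^{c_1}$, then with probability at least $1-m^{-100}$,*
$$\|\mu^{(t)}-u_*^{(t)}\|\le\ell^{c_2}\Big(\phi^{-1/2}+\frac{\mathcal B(t)}{\phi\wedge n^{1/2}}\Big)\qquad\text{for all }t\le T.$$

Thus the fluctuation $\phi^{-1/2}$ is not amplified. Condition (2.2) says that the component of $u_*^{(t)}$ orthogonal to $\mu_*$ never grows by more than a polylogarithmic factor. It plays the role of the bound on $\mathcal B_0$ in [10].

### 2.3. Passage through a saddle

**Definition 2.2.** The *reuse exponent* is
$$k=\inf\big\{j\ge1:\ \mathbb E[G\,S(x_1)\cdots S(x_j)]\ne0\text{ for some }x_1,\dots,x_j\in\mathbb R\big\}.$$

If $k\ge2$, the hyperplane $\mu_*^\perp$ is invariant under the theoretical dynamics. The next assumption says that the trajectory within this hyperplane converges to a saddle.

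**Assumption B.** We have $2\le k\le\infty$. For a fixed $\beta_0>0$, the sequence $\beta_{t+1}=\beta_t-\eta\mathbb E[WS(\beta_tW)]$ converges to some $\beta>0$, and
$$\mathbb E[W^2S'(\beta W)]>0,\qquad\lambda:=-\mathbb E[G^2S'(\beta W)]>0.$$

Put $q=1+\eta\lambda$ and $\Pi_t=\prod_{s<t}\big(1-\eta\mathbb E[G^2S'(\beta_sW)]\big)$. Define a scalar process by
$$x_0(\theta)=\beta_0W,\qquad x_{t+1}(\theta)=\frac{\beta_{t+1}}{\beta_t}x_t(\theta)-\theta\eta S(x_t(\theta)),$$
and constants
$$A=-\sum_{t\ge0}\frac{\eta}{\Pi_{t+1}}[\theta^{k-1}]\,\mathbb E[GS(x_t(\theta))],\qquad B_j=-\sum_{t\ge0}\frac{\eta}{\Pi_{t+1}}\frac{\mathbb E[\mathrm{He}_j(G)\mathrm{He}_{3-j}(W)GS(\beta_tW)]}{j!\,(3-j)!}. \tag{2.3}$$
The series converge by Lemma 4.1 and (5.1). With $\sigma_j=\sum_{i=1}^n\mu_{*,i}^j\nu_i^{3-j}$, the *shift* is
$$\Delta_n=A\phi^{1-k}+\kappa_3\sum_{j=1}^3B_j\sigma_j.$$
If $k=\infty$, we set $A=\phi^{1-k}=0$. If $\mu_*=\mathbf 1_n/\sqrt n$, then $\sigma_1=\sigma_3=n^{-1/2}$ and $\sigma_2=0$, which gives (1.3) with $B=B_1+B_3$.

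**Theorem 2.3.** *Suppose Assumptions A and B hold and $|a_0|+|b_0-\beta_0|\le\ell^{c_0}\epsilon_n$. Let $\tilde u^{(t)}$ be the theoretical trajectory started at $\mu^{(0)}+\Delta_n\mu_*$, and put*
$$\omega=|a_0|+n^{-1/2}+\phi^{1-k}.$$
*There are constants $c_2$ and $c_1>2c_2$ such that, if $\phi\ge\ell^{c_1}$, then with probability at least $1-m^{-100}$,*
$$\|\mu^{(t)}-\tilde u^{(t)}\|\le\ell^{c_2}\epsilon_n\qquad\text{for all }t\text{ with }q^t\omega\le\ell^{c_0}.$$

The error contains no amplification factor. The time range includes the escape from the saddle whenever $|a_0+\Delta_n|\ge\omega/\ell$.

**Corollary 2.4.** *Suppose (A1), (A2) and Assumption B hold, $\mu_*$ and $m$ satisfy (A3), and $\phi\ge\ell^{c_1}$. Assume that $A\ne0$ or $k=\infty$. Assume also that $\kappa_3=0$ or $\mu_*=\mathbf 1_n/\sqrt n$. If $\mu^{(0)}\sim\mathcal N(0,\beta_0^2I_n/n)$, then*
$$\max_{t\le\log_q\sqrt n}\|\mu^{(t)}-u_*^{(t)}\|\xrightarrow{\ \mathbb P\ }0\quad\Longleftrightarrow\quad\sqrt n\,\Delta_n\to0.$$
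*When $A\ne0$ and $\kappa_3=0$, this condition is $m/n^{1+1/(2k-2)}\to\infty$.*

**Remark 1.**

1. The horizon $\log_q\sqrt n$ is the time at which the overlap of $u_*^{(t)}$ with $\mu_*$ reaches order one.
2. If $k<\infty$ and $A=0$, Theorem 2.3 still holds, but we do not identify the exact threshold.
3. For squared loss with a bounded even link, symmetry gives $k=\infty$ and $B_j=0$, so neither obstruction appears. The quadratic link violates (A2), and we make no claim about the conjectures of [10] for that particular link.

## 3. Lower bounds in regression

### 3.1. Data model

Throughout this section,
$$Y_i=\varphi(\langle X_i,\mu_*\rangle),\qquad\mathsf L(x,y)=\tfrac12(\varphi(x)-y)^2,\qquad\mu_*=\mathbf 1_n/\sqrt n.$$
We assume (A1), $\phi\ge\ell^{c_1}$ and $\log m\le\ell^{c_0}$. Since $S(x)=(\varphi(x)-\varphi(G))\varphi'(x)$, a nonconstant link has
$$k=\inf\{j\ge1:\mathbb E[G\varphi(G)^j]\ne0\}.$$

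### 3.2. Every threshold occurs

**Theorem 3.1.** *For every integer $k\ge2$ there are a link $\varphi=\cos+\psi$, with $\psi\in C_c^\infty(\mathbb R)$ odd and arbitrarily small, and numbers $\beta,\eta_0>0$, such that the following hold for each fixed $\eta\le\eta_0$.*

1. *(A2) and Assumption B hold with $\beta_0=\beta$ and reuse exponent $k$. Moreover $A<0$ and $B<0$. The Gaussian population loss has a non-global local minimizer $\mu_-=-a_-\mu_*$, with $a_->0$ independent of $n$.*
2. *Let $\mu^{(0)}\sim\mathcal N(0,\beta^2I_n/n)$ and $\sqrt n\,\phi^{1-k}\to\gamma\in[0,\infty]$. Then, as $n\to\infty$,*
$$\mathbb P\big(\lim_tu_*^{(t)}=\mu_*\big)\to\frac12,\qquad\mathbb P\big(\lim_t\mu^{(t)}=\mu_*\big)\to\Phi\Big(\frac{A\gamma+B\kappa_3}{\beta}\Big).$$
*With probability tending to one, either $\mu^{(t)}\to\mu_*$ or $\limsup_t\|\mu^{(t)}-\mu_-\|=\tilde O(\epsilon_n)$.*
3. *With the same initialization, if $\sqrt n\,\phi^{1-k}\ge\log n$, then $\mathbb P(\lim_t\mu^{(t)}=\mu_*)=O(n^{-100})$.*

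For example, take $k=2$, a Gaussian design and $n\ell^{c_1}\le m\le n^{3/2}/\log n$. The theoretical trajectory recovers $\mu_*$ about half the time. Yet with probability tending to one, $n^{99}$ independent restarts of gradient descent on the same data all fail.

### 3.3. The limit $\phi\wedge n^{1/2}$ is attained

Let $\mathbb M(u)=\int_0^1H(\mu_*+s(u-\mu_*))\,ds$. Following [10], define $\mathcal B_0$ by (2.1) with $\mathbb M$ in place of $H$.

**Theorem 3.2.** *Take the link of Theorem 3.1 with $k=2$, and $\eta\le\eta_0$. Suppose that $\kappa_3>0$, or that $\kappa_3=0$ and $\phi\le\sqrt n$. Let*
$$\mu^{(0)}=\tfrac12|\Delta_n|\,\mu_*+\beta\nu,$$
*where $\nu\perp\mu_*$ is a unit vector with $\sqrt n\|\nu\|_\infty\le2$. Then there are $t_n\le C\ell$ and a constant $\sigma_*>0$ such that:*

1. *$g(\mu_*)=0$, $\sup_t\sqrt n\|u_*^{(t)}\|_\infty\le C$, $\mathcal B_0(t_n)\le C\ell$, and $\mathbb M(u_*^{(t)})\succeq\sigma_*I_n$ for all $t\ge t_n$. Condition (2.2) holds with $T=t_n$.*
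2. *$\mathcal B(t_n)\asymp\phi\wedge n^{1/2}$.*
3. *$u_*^{(t)}\to\mu_*$, but $\liminf_t\|\mu^{(t)}-u_*^{(t)}\|\ge1$ with probability at least $1-m^{-100}$.*

Part 1 verifies the hypotheses that [10, Theorem 3.1] places on the trajectory, other than the bound on $\mathcal B$. Hence the restriction on $\mathcal B$ in Theorem 2.1 is optimal up to logarithmic factors, at every aspect ratio considered.

## 4. Reduction to a plane

Let $V=\mathrm{span}(\mu_*,\nu)$, let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. Write $Z_i=\langle X_i,\mu_*\rangle$ and $S_i(x)=S(x,Z_i,\xi_i)$, and set
$$\hat g(u)=\frac1m\sum_iS_i(\langle X_i,u\rangle)X_i,\qquad g_X=\mathbb E\hat g,\qquad\hat H=\nabla\hat g,\qquad H_X=\nabla g_X.$$
By (A1) and (A2), the maps $g,g_X,H,H_X,\tau$ are bounded and Lipschitz, with constants free of $n$. Since $P\mathsf Z$ and $Q\mathsf Z$ are independent,
$$Qg(u)=0,\qquad H(u)Q=\tau(u)Q\qquad(u\in V). \tag{4.1}$$

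Let $\mathcal E$ be the event of Lemma A.2. On $\mathcal E$ the map $\hat g$ is $C$-Lipschitz. Moreover, Lemmas A.1 and A.2 show that, for $u\in V$ with $u=\tilde O(1)$ and for $\|e\|\le1$,
$$\hat g(u)-g(u)=\tilde O(\epsilon_n),\qquad\|\hat H(u+e)-H(u)\|\le C\|e\|+\tilde O(\epsilon_n). \tag{4.2}$$

### 4.1. A scalar recursion

Given $h=(h_0,\dots,h_t)$ and an array $\rho=(\rho_{r,s})$, define $\mathsf x_r=\mathsf x_r(\theta;h,\rho,z,\xi)$ by
$$\mathsf x_r=h_r-\theta\eta\sum_{s<r}\rho_{r,s+1}S(\mathsf x_s,z,\xi),\qquad0\le r\le t. \tag{4.3}$$
Let $\Gamma_t(h,\rho)=[\theta^{k-1}]\,\mathbb E[GS(\mathsf x_t)]$, where $z=G$. Set $\Gamma_t=0$ if $k=\infty$.

**Lemma 4.1.**

1. *For finite $k$, $\Gamma_t$ is a sum of at most $C(1+t)^{k-1}$ terms. Each is a product of $k-1$ entries of $\rho$ and a function of $h$ that is bounded together with each of its derivatives.*
2. *Let $t$ and the entries of $\rho$ be $\tilde O(1)$, and let $0\le\theta\le1/\phi$. Errors of size at most $\delta$ in the equations (4.3) change the solution by at most $2\delta$. The difference $\mathsf x_r-h_r$ and its derivatives of any fixed order in $(h,z)$ are $\tilde O(\theta)$. Finally,*
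$$\mathbb E[GS(\mathsf x_t)]=\theta^{k-1}\Gamma_t(h,\rho)+\tilde O(\theta^k),$$
*where the right side is $0$ if $k=\infty$.*

*Proof.* For $j\ge1$ we have $[\theta^j]\mathsf x_r=-\eta\sum_{s<r}\rho_{r,s+1}[\theta^{j-1}]S(\mathsf x_s)$. By the chain rule and induction on $j$, the coefficient $[\theta^j]S(\mathsf x_r)$ is a sum of at most $C_j(1+t)^j$ terms. Each term is a bounded constant times $j$ entries of $\rho$ times $j+1$ factors of the form $S^{(p)}(h_s)$. This proves part 1.

If $j+1<k$, differentiating the identity $\mathbb E[GS(x_1)\cdots S(x_{j+1})]\equiv0$ shows that each such term is uncorrelated with $G$. So the Taylor coefficients of $\mathbb E[GS(\mathsf x_t)]$ below order $k-1$ vanish.

In part 2, the right side of (4.3) is Lipschitz in $\mathsf x$ for the maximum norm, with constant $\tilde O(\theta)\le1/2$. This gives the first claim.

Now differentiate (4.3). The highest derivative of $\mathsf x-h$ solves a linear system with the same contraction property, and the source term involves only lower derivatives. By induction, derivatives in $(h,z)$ are $\tilde O(\theta)$ and derivatives in $\theta$ are $\tilde O(1)$. Taylor's theorem gives the expansion for finite $k$.

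If $k=\infty$, the monotone class theorem gives $\mathbb E[G\mid S(x),\,x\in\mathbb R]=0$. The variable $S(\mathsf x_t)$ is measurable with respect to this conditioning, so $\mathbb E[GS(\mathsf x_t)]=0$. ∎

### 4.2. The force in the plane

For a path $\mathbf u=(u_0,\dots,u_t)$ in $V$, write $u_s=a_s\mu_*+b_s\nu$ and
$$\bar a_t=\max_{s\le t}|a_s|,\qquad\rho_{r,s}=\prod_{p=s}^{r-1}(1-\eta\tau(u_p)).$$
Fix a constant $c\ge1$. Call $\mathbf u$ *admissible* if $t$, all $\|u_s\|$ and all $\rho_{r,s}$ with $s\le r\le t$ are at most $\ell^c$. Define
$$D(\mathbf u)=\phi^{1-k}\,\mathbb E\Gamma_t\big((b_sW)_{s\le t},\rho\big)+\kappa_3\sum_{j=1}^3\frac{\sigma_j\,\mathbb E[\mathrm{He}_j(G)\mathrm{He}_{3-j}(W)GS(b_tW)]}{j!\,(3-j)!}. \tag{4.4}$$
Note that $\sigma_j=\tilde O(n^{-1/2})$ by (A3).

**Proposition 4.2.** *Suppose Assumption A holds and $\phi\ge\ell^{c_1}$. With probability at least $1-m^{-100}$, the event $\mathcal E$ occurs and the following hold for every $t$ such that $\mathbf u=(P\mu^{(s)})_{s\le t}$ is admissible:*
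$$Q\mu^{(t)}=\tilde O(\epsilon_n),\qquad P\hat g(\mu^{(t)})-g(u_t)=\tilde O(\phi^{-1}+n^{-1/2}), \tag{4.5}$$
*and, if $k\ge2$,*
$$\langle\mu_*,\hat g(\mu^{(t)})-g(u_t)\rangle=D(\mathbf u)+\tilde O\big(\epsilon_n(\bar a_t+n^{-1/2}+\phi^{1-k})\big). \tag{4.6}$$

*Proof.* Until the last step, fix a deterministic admissible path $\mathbf u$. Define
$$e_0=0,\qquad e_{s+1}=e_s-\eta Q\hat g(u_s+e_s),\qquad F_v(\mathbf u)=\langle v,\hat g(u_t+e_t)\rangle\quad(v\in\{\mu_*,\nu\}).$$
If we substitute $u_s=P\mu^{(s)}$, then $e_s=Q\mu^{(s)}$. A superscript $[i]$ means that sample $i$ is omitted, with the factor $1/m$ retained.

**(Step 1: stability.)** Every factor $1-\eta\tau(u_p)$ is at least $1/2$. So if matrices $J_p$ satisfy $\|J_p-(1-\eta\tau(u_p))Q\|\le\delta\le\ell^{-c}$, then
$$\|J_{r-1}\cdots J_s-\rho_{r,s}Q\|\le\rho_{r,s}\big((1+2\delta)^{r-s}-1\big)\le7\ell^{2c}\delta. \tag{4.7}$$

Work on $\mathcal E$. By (4.1) and (4.2),
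$$e_{s+1}=Q(I-\eta\bar H_s)Qe_s+\tilde O(\epsilon_n),$$
where $\bar H_s$ is the average of $\hat H$ over the segment from $u_s$ to $u_s+e_s$. As long as $\|e_p\|\le\ell^{-c-1}$ for all $p\le s$, (4.7) applies and gives $e_{s+1}=\tilde O(\epsilon_n)$. By induction, $e_s=\tilde O(\epsilon_n)$ for all $s\le t$. This holds on $\mathcal E$ for all admissible paths at once, which proves the first part of (4.5).

Omitting a sample changes $\hat g$ by at most $C\sqrt n/m$ and $\hat H$ by at most $C/\phi$. Hence also $e_s^{[i]}=\tilde O(\epsilon_n)$. Put
$$w_s=u_s+e_s^{[i]},\qquad J_s=Q\big(I-\eta\hat H^{[i]}(w_s)\big)Q,\qquad R_{r,s}=J_{r-1}\cdots J_s,\qquad R_{s,s}=Q.$$
These objects do not depend on sample $i$. By (4.7), on $\mathcal E$,
$$R_{r,s}=\tilde O(1),\qquad\hat\rho_{r,s}:=n^{-1}\operatorname{tr}R_{r,s}=\rho_{r,s}+\tilde O(\epsilon_n). \tag{4.8}$$

**(Step 2: response to one sample.)** Condition on the samples other than $i$. Apply the sub-Gaussian tail bound for linear forms and the Hanson–Wright inequality [15]. For any fixed $K$, outside an event of probability at most $e^{-\ell^K}$, the event $\mathcal E$ holds and
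$$\begin{gathered}\langle X_j,R_{r,s}X_i\rangle=\tilde O(\sqrt n)\quad(j\ne i),\qquad\langle X_i,R_{r,s}X_i\rangle=n\hat\rho_{r,s}+\tilde O(\sqrt n),\\ \langle v,\hat H^{[i]}(w_t)R_{t,s}X_i\rangle=\tilde O(1)\end{gathered} \tag{4.9}$$
for all indices. The exponents here depend on $K$, and the union bound uses $\log m\le\ell^{c_0}$.

Let $x_{i,s}=\langle X_i,u_s+e_s\rangle$ and
$$d_r=-\frac\eta m\sum_{s<r}S_i(x_{i,s})R_{r,s+1}X_i.$$
Since $S$ is bounded, $d_r=\tilde O(\sqrt n/m)$. By (4.9), also $\langle X_j,d_r\rangle=\tilde O(\sqrt n/m)$ for $j\ne i$.

Expand each summand of $\hat g^{[i]}(w_r+d_r)$ to first order in $d_r$. The total remainder is $m^{-1}X^\top y$ for a vector $y$ with $\|y\|_\infty=\tilde O(n/m^2)$. Since $\|X\|\le C\sqrt m$,
$$\hat g^{[i]}(w_r+d_r)=\hat g^{[i]}(w_r)+\hat H^{[i]}(w_r)d_r+\tilde O(n/m^2). \tag{4.10}$$
Consequently $\tilde e_r=e_r^{[i]}+d_r$ satisfies
$$\tilde e_{r+1}=\tilde e_r-\eta Q\hat g^{[i]}(u_r+\tilde e_r)-\frac\eta mS_i(x_{i,r})QX_i+\tilde O(n/m^2).$$
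The sequence $e_r$ satisfies the same recursion without the error. Subtracting and applying (4.7) gives
$$e_r=e_r^{[i]}+d_r+\tilde O(n/m^2). \tag{4.11}$$

Take the inner product of (4.11) with $X_i$ and use (4.9). With $h_r=\langle X_i,w_r\rangle$,
$$x_{i,r}=h_r-\frac\eta\phi\sum_{s<r}\hat\rho_{r,s+1}S_i(x_{i,s})+\tilde O(m^{-1/2}).$$
Lemma 4.1 now yields
$$x_{i,t}=\mathsf x_t(\phi^{-1};h,\hat\rho,Z_i,\xi_i)+\tilde O(m^{-1/2}). \tag{4.12}$$

**(Step 3: concentration.)** By (4.9)–(4.11) and the tail bound for $\langle X_i,v\rangle$, outside an event of probability at most $2e^{-\ell^K}$,
$$F_v-F_v^{[i]}=m^{-1}S_i(x_{i,t})\langle X_i,v\rangle+\langle v,\hat H^{[i]}(w_t)d_t\rangle+\tilde O(n/m^2)=\tilde O(1/m).$$
On the whole probability space, $|F_v|+|F_v^{[i]}|\le Cm^{-1}\sum_j|\langle X_j,v\rangle|$, which has $L^{2p}$ norm at most $C\sqrt p$. Let $p$ be any fixed power of $\ell$, and choose $K$ with $\ell^K\ge4p\log m$. The Cauchy–Schwarz inequality then gives $\|F_v-F_v^{[i]}\|_{L^p}=\tilde O(1/m)$.

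Reveal the samples one at a time, and let $\mathsf d_i$ be the martingale differences of $F_v$. Since $F_v^{[i]}$ does not depend on sample $i$, we have $\|\mathsf d_i\|_{L^p}\le2\|F_v-F_v^{[i]}\|_{L^p}$. Burkholder's inequality gives $\|\sum_i\mathsf d_i\|_{L^p}\le Cp\,(\sum_i\|\mathsf d_i\|_{L^p}^2)^{1/2}$. By Markov's inequality,
$$F_v-\mathbb EF_v=\tilde O(m^{-1/2})\quad\text{with probability at least }1-e^{-p}. \tag{4.13}$$

**(Step 4: the mean.)** By exchangeability, $\mathbb EF_v=\mathbb E[\langle X_1,v\rangle S_1(x_{1,t})]$. Take $i=1$ and substitute (4.12). This costs $\tilde O(m^{-1/2})$, including the exceptional events, because $S$ is bounded.

Condition on samples $2,\dots,m$. We may assume that (4.8) holds and that $e_s^{[1]}=\tilde O(\epsilon_n)$ for all $s$, since these conditions involve only those samples and fail with probability at most $e^{-n}$. Write $e=e_t^{[1]}$, and let $\mathbb E_1$ denote the conditional expectation. It remains to evaluate
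$$\langle v,g_X(u_t+e)\rangle+I_v,\qquad I_v=\mathbb E_1\big[\langle X_1,v\rangle\big(S_1(\mathsf x_t)-S_1(h_t)\big)\big].$$

Lemma 4.1 gives $I_v=\tilde O(1/\phi)$. By (4.1), $\langle v,H(u_t)e\rangle=0$. So Taylor's theorem and Lemma A.1(1) give
$$\langle v,g_X(u_t+e)\rangle=\langle v,g(u_t)\rangle+\tilde O(n^{-1/2}+\|e\|^2).$$
Thus $\mathbb EF_v=\langle v,g(u_t)\rangle+\tilde O(\phi^{-1}+n^{-1/2})$.

**(Step 5: the signal direction.)** Let $k\ge2$, $v=\mu_*$ and $\zeta=\bar a_t+n^{-1/2}$. We refine three terms from Step 4.

First, let $f(z,y_1,y_2)=zy_1\mathbb E_\xi S'(y_2,z,\xi)$. For $e\ne0$,
$$\langle\mu_*,g_X(u_t+e)-g_X(u_t)\rangle=\|e\|\int_0^1\mathbb E_1f\big(Z_1,\langle X_1,e/\|e\|\rangle,\langle X_1,u_t+se\rangle\big)\,ds.$$
Since $k\ge2$, we have $\mathbb Ef(G,y_1,y_2)\equiv0$. Since $e\perp\mu_*$, Lemma A.1(3) bounds the display by $\tilde O(\epsilon_n\zeta)$.

Second, apply Lemma A.1(2) to $f(z,w)=z\,\mathbb E_\xi S(a_tz+b_tw,z,\xi)$. In its correction term, replacing $a_t$ by $0$ costs $\tilde O(n^{-1/2}|a_t|)$. The summand $j=0$ then vanishes because $k\ge2$. So $\langle\mu_*,g_X(u_t)-g(u_t)\rangle$ equals the second term of (4.4), up to $\tilde O(n^{-1/2}\zeta)$.

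Third, apply Lemma A.1(3) to
$$f(z,h)=z\,\mathbb E_\xi\big[S(\mathsf x_t,z,\xi)-S(h_t,z,\xi)\big].$$
By Lemma 4.1 we may take $M=\tilde O(1/\phi)$ there. Using $\mathbb E[GS(x)]\equiv0$ and the expansion in Lemma 4.1, we obtain
$$I_{\mu_*}=\phi^{1-k}\,\mathbb E_1\Gamma_t(h,\hat\rho)+\tilde O(\zeta/\phi+\phi^{-k}).$$
Inside $\mathbb E_1\Gamma_t$, replace $\hat\rho$ by $\rho$, then $h_s$ by $b_s\langle X_1,\nu\rangle$, and finally $\langle X_1,\nu\rangle$ by $W$. By (4.8), Lemma 4.1(1) and Lemma A.1(2), the total change is $\tilde O(\epsilon_n+\bar a_t)$.

We have $m^{-1/2}\le\epsilon_nn^{-1/2}$ and $\phi^{1-k}\le\epsilon_n$. Adding the three terms therefore gives
$$\mathbb EF_{\mu_*}=\langle\mu_*,g(u_t)\rangle+D(\mathbf u)+\tilde O\big(\epsilon_n(\zeta+\phi^{1-k})\big).$$

**(Step 6: all paths at once.)** On $\mathcal E$, the map $\mathbf u\mapsto F_v(\mathbf u)$ is $C^{t+1}$-Lipschitz for the maximum norm. For each $t\le\ell^c$, take a net of the set of admissible paths with mesh $m^{-1}e^{-\ell^{c+1}}$. Since $V$ is two-dimensional, the logarithm of the total number of net points is $\tilde O(1)$.

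Choose $p$ in (4.13) large enough for a union bound over these points. Passing from an admissible path to a nearest net point changes $F_v$, $g(u_t)$, $D(\mathbf u)$ and $\bar a_t$ by at most $1/m$. Hence, with probability at least $1-m^{-100}$, the estimates of Steps 4 and 5 hold for $F_v(\mathbf u)$ itself, for all admissible paths. Now substitute $u_s=P\mu^{(s)}$. ∎

## 5. Proofs for Section 2

### 5.1. Proof of Theorem 2.1

Since $\mathcal B(T)\ge1$, we have $\phi\ge\ell^{c_1}$. Work on the event of Proposition 4.2 with $c=c_0+1$, and put $\delta_t=\|P\mu^{(t)}-u_*^{(t)}\|$.

Suppose $\delta_s\le1/T$ for all $s\le t$. The projected path is then admissible, by (2.2) and because $g$ is bounded and $\tau$ is Lipschitz. Since $\eta\|H\|\le1/2$, (4.5) gives
$$\delta_{s+1}\le\Big(1+\frac CT\Big)\Big(1+\eta\big[\lambda_{\min}H(u_*^{(s)})\big]_-\Big)\delta_s+\tilde O\Big(\frac1{\phi\wedge n^{1/2}}\Big),\qquad s\le t.$$
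Thus $\delta_{t+1}=\tilde O\big(\mathcal B(t+1)/(\phi\wedge n^{1/2})\big)$. As $\mathcal B$ is nondecreasing, this is at most $1/T$ when $t<T$ and $c_1$ is large. This closes the induction. Adding the bound on $Q\mu^{(t)}$ from (4.5) completes the proof. ∎

### 5.2. The planar dynamics

Suppose Assumption B holds. In the coordinates $u=a\mu_*+b\nu$, the map $u\mapsto u-\eta g(u)$ is $(a,b)\mapsto(\Lambda(a,b)a,\Psi(a,b))$, where
$$\Lambda(a,b)=1-\eta\int_0^1\mathbb E[G^2S'(saG+bW)]\,ds,\qquad\Psi(a,b)=b-\eta\mathbb E[WS(aG+bW)]=(1-\eta\tau(u))b.$$
Both $\Lambda$ and $\partial_b\Psi$ are Lipschitz and take values in $[1/2,3/2]$. In particular, **a theoretical trajectory never changes the sign of $a$.**

Assumption B gives $\Lambda(0,\beta)=q>1$ and $\partial_b\Psi(0,\beta)<1$. Hence $\beta_t\to\beta$ geometrically, and for some $\vartheta<1$,
$$\Pi_t\asymp q^t,\qquad\prod_{p=s}^{r-1}\partial_b\Psi(0,\beta_p)\le C\vartheta^{r-s}. \tag{5.1}$$

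Call a sequence $(a_s,b_s)$ *tame up to time $t$* if $\sum_{s<t}(|a_s|+|b_s-\beta_s|)\le1$. For such a sequence and $s\le r\le t$,
$$\prod_{p=s}^{r-1}\Lambda(a_p,b_p)\asymp q^{r-s},\qquad\rho_{r,s}\asymp\beta_r/\beta_s\asymp1. \tag{5.2}$$
Suppose two sequences are tame up to time $t$, and both obey $b_{s+1}=\Psi(a_s,b_s)$ up to errors of size $\delta$. The mean value theorem and (5.1) give
$$|b_r-b_r'|\le C\Big(\vartheta^r|b_0-b_0'|+\delta+\sum_{s<r}\vartheta^{r-s}|a_s-a_s'|\Big),\qquad r\le t. \tag{5.3}$$

**Lemma 5.1.** *There is $\delta_0>0$ with the following property. Let $u_s=(a_s,b_s)$ be a theoretical trajectory with $|a_0|+|b_0-\beta_0|\le\delta_0$. If $|a_0|q^t\le M$, then*
$$|a_t|\asymp_M|a_0|q^t,\qquad\sum_{s\le t}\|u_s-\beta\nu\|\le C_M,\qquad\prod_{s<t}\|I-\eta H(u_s)\|\le C_Mq^t.$$
*If also $t\ge1$, its universality cost satisfies $\mathcal B(t)\asymp_Mq^t$.*

*Proof.* Suppose the trajectory is tame up to time $t$. Then $|a_s|\asymp|a_0|q^s$ for $s\le t$, by (5.2). Comparing with the trajectory $(0,\beta_s)$ in (5.3) gives
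$$\sum_{s\le t}(|a_s|+|b_s-\beta_s|)\le C\big(|b_0-\beta_0|+|a_0|q^t\big).$$
So, for small $\delta_0$, tameness propagates while $|a_0|q^t\le\delta_0$. After that only $O_M(1)$ steps remain. Each has bounded length and multiplies $a$ by a factor in $[1/2,3/2]$. Since $\sum_s|\beta_s-\beta|<\infty$, the first two claims follow.

Because $k\ge2$, the matrix $H(\beta\nu)$ has eigenvalues $-\lambda$, $\mathbb E[W^2S'(\beta W)]$ and $\tau(\beta\nu)=0$. Therefore both $\|I-\eta H(u_s)\|$ and $1+\eta[\lambda_{\min}H(u_s)]_-$ equal $q+O(\|u_s-\beta\nu\|)$. The remaining claims follow. ∎

### 5.3. Proof of Theorem 2.3

Work on the event of Proposition 4.2 with $c=2$. Let $(a_t,b_t)$ and $(\tilde a_t,\tilde b_t)$ be the coordinates of $P\mu^{(t)}$ and $\tilde u^{(t)}$. Note that $\Delta_n=\tilde O(\omega)$ and $\omega=\tilde O(\epsilon_n)$.

For a large constant $K$, let $t_1$ be the largest integer with $q^{t_1}\omega\le\ell^{-K}$. Then $0\le t_1\le C\ell$. The exponents in Steps 1 and 2 do not depend on $K$.

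**(Step 1: a priori bounds.)** We claim that
$$a_t=\tilde O(\omega q^t),\qquad b_t-\beta_t=\tilde O(\epsilon_n+\omega q^t)\qquad(t\le t_1). \tag{5.4}$$
Suppose $(a_s,b_s)$ is tame up to time $t\le t_1$. By (5.2), the paths ending before time $t$ are admissible. For $s<t$, Proposition 4.2 gives
$$a_{s+1}=\Lambda(a_s,b_s)a_s+\tilde O(\omega+\epsilon_n\bar a_s),\qquad b_{s+1}=\Psi(a_s,b_s)+\tilde O(\epsilon_n).$$
By (5.2), the number $N=\max_{s\le t}q^{-s}|a_s|$ satisfies $N\le\tilde O(\omega)+\tilde O(\epsilon_n)N$. Hence $N=\tilde O(\omega)$.

Comparison with $(0,\beta_s)$ in (5.3) then proves (5.4) up to time $t$. For large $K$ and $c_1$, this implies tameness up to time $t+1$, and the claim follows by induction. The same argument applies to $(\tilde a_t,\tilde b_t)$.

**(Step 2: absorbing the drift.)** Let $D_t=D((\beta_s\nu)_{s\le t})$. Along this path $\rho_{r,s}=\beta_r/\beta_s$, so (4.3) with $h_s=\beta_sW$ is the process $x_t(\theta)$ in (2.3). Therefore the sequence
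$$y_t=-\eta\,\Pi_t\sum_{s\ge t}\frac{D_s}{\Pi_{s+1}}$$
satisfies $y_0=\Delta_n$ and $y_{t+1}=\Lambda(0,\beta_t)y_t+\eta D_t$. By Lemma 4.1(1) and (5.1), $y_t=\tilde O(\omega)$ for $t\le t_1$.

By Lemma 4.1(1) and (5.4), the actual projected path satisfies
$$D(\mathbf u)-D_t=\tilde O\big(\omega(\epsilon_n+\omega q^t)\big)=\tilde O(\epsilon_n\omega q^t).$$
Thus (4.6) becomes
$$a_{t+1}=\Lambda(a_t,b_t)a_t-\eta D_t+\tilde O(\epsilon_n\omega q^t).$$

Put $z_t=a_t+y_t-\tilde a_t$ and $d=\max_{t\le t_1}(|a_t-\tilde a_t|+|b_t-\tilde b_t|)$. Then $z_0=0$, and the drift cancels:
$$\begin{aligned}z_{t+1}&=\Lambda(a_t,b_t)z_t+\big[\Lambda(0,\beta_t)-\Lambda(a_t,b_t)\big]y_t+\big[\Lambda(a_t,b_t)-\Lambda(\tilde a_t,\tilde b_t)\big]\tilde a_t+\tilde O(\epsilon_n\omega q^t)\\&=\Lambda(a_t,b_t)z_t+\tilde O\big(\omega q^t(\epsilon_n+d)\big).\end{aligned}$$
By (5.2), $z_t=\tilde O(\ell^{-K}(\epsilon_n+d))$ for $t\le t_1$. Together with (5.3), this yields $d\le\tilde O(\epsilon_n)+\tilde O(\ell^{-K})d$.

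For large $K$ we conclude that $d=\tilde O(\epsilon_n)$. By (4.5), $\mu^{(t)}-\tilde u^{(t)}=\tilde O(\epsilon_n)$ for all $t\le t_1$.

**(Step 3: the remaining iterations.)** Only $O(\log\ell)$ times $t>t_1$ satisfy $q^t\omega\le\ell^{c_0}$. At each of them, (4.2) gives
$$\|\mu^{(t)}-\tilde u^{(t)}\|\le C\|\mu^{(t-1)}-\tilde u^{(t-1)}\|+\tilde O(\epsilon_n).$$
Together these steps cost a fixed power of $\ell$. ∎

### 5.4. Proof of Corollary 2.4

With probability $1-O(n^{-100})$, the initialization satisfies the hypotheses of Theorem 2.3. Also $\sqrt n\,a_0\sim\mathcal N(0,\beta_0^2)$. Under the stated conditions, $\Delta_n$ is deterministic and $\phi^{1-k}\le C(|\Delta_n|+n^{-1/2})$.

Suppose $\sqrt n\Delta_n\to0$. Then $\sqrt n\,\omega=O_{\mathbb P}(1)$, so with probability tending to one Theorem 2.3 covers all $t\le\log_q\sqrt n$. Apply the product bound of Lemma 5.1 to the trajectories starting on the segment between $\mu^{(0)}$ and $\tilde u^{(0)}$. This gives $\|\tilde u^{(t)}-u_*^{(t)}\|\le O_{\mathbb P}(1)\sqrt n|\Delta_n|$ uniformly over these $t$, which proves convergence.

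Conversely, suppose $\sqrt n|\Delta_n|\ge\delta>0$ along a subsequence. With probability bounded away from zero, $a_0$ and $\Delta_n$ have opposite signs and $\sqrt n|a_0|\le\delta/2$. On this event $\tilde a_0=a_0+\Delta_n$ and $a_0$ have opposite signs, and $\omega\le C_\delta|\tilde a_0|$.

Let $t\le\log_q\sqrt n$ be the largest integer with $|\tilde a_0|q^t\le1$. By Lemma 5.1, $|\tilde a_t|$ is bounded below by a positive constant. Since signs are preserved, $\|\tilde u^{(t)}-u_*^{(t)}\|\ge|\tilde a_t|$. Theorem 2.3 applies at time $t$, so convergence fails. ∎

## 6. Proofs for Section 3

### 6.1. The population landscape

In planar coordinates, the Gaussian population loss is $\mathsf R(a,b)=\frac12\mathbb E(\varphi(aG+bW)-\varphi(G))^2$. It does not depend on $n$.

**Lemma 6.1.** *Let $\varphi=\cos+\psi$, where $\psi\in C_c^\infty$ is odd and nonzero, $\|\psi\|_{C^2}$ is sufficiently small, and $\mathbb E[G\varphi(G)]=0$.*

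1. *There is $\beta$ near $3^{-1/2}$ such that $(0,\pm\beta)$ are critical points with $\partial_a^2\mathsf R<0<\partial_b^2\mathsf R$.*
2. *The set $\{\mathsf R\le\mathsf R(0,\beta)\}$ is compact. Its only other critical points are $\mu_*$ and $\mu_-=-a_-\mu_*$, where $a_-$ is near $1$ and $\mathsf R(\mu_-)>0$. At both points, $H$ is positive definite uniformly in $n$.*
3. *$\mathbb M(\beta\nu)\succeq0$.*

*Proof.* **(Step 1: the cosine link.)** For $\varphi=\cos$ and $\|u\|^2=a^2+b^2$, direct integration gives
$$\mathsf R=\text{const}+\tfrac14e^{-2\|u\|^2}-e^{-(1+\|u\|^2)/2}\cosh a,\qquad\tau=e^{-(1+\|u\|^2)/2}\cosh a-e^{-2\|u\|^2}.$$
Moreover $\partial_b\mathsf R=b\tau$ and $\partial_a\mathsf R=a\tau-e^{-(1+\|u\|^2)/2}\sinh a$.

A critical point with $b\ne0$ therefore has $a=0$ and $b^2=1/3$. The Hessian there is $e^{-2/3}\operatorname{diag}(-1,1)$.

A critical point with $b=0$ and $a\ne0$ solves $\cosh a-a^{-1}\sinh a=e^{(1-3a^2)/2}$. The left side increases in $|a|$ and the right side decreases, so $a=\pm1$. The eigenvalues of $H$ at these points are $\mathbb E\sin^2G$ and $\mathbb E[G^2\sin^2G]$.

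The function $\mathsf R-\text{const}$ equals $-\frac34e^{-2/3}<-0.38$ at the saddles and $\frac14-e^{-1/2}>-0.36$ at the origin. It tends to $0$ at infinity.

Now consider the segment $b=(1-a)/\sqrt3$, $0\le a\le1$, and put $w=a-2a^2\in[-1,1/8]$. Along it,
$$\tau=e^{-2/3}e^{w/3}(\cosh a-e^w)\ge-e^{-2/3}\,w\,e^{4w/3}.$$
The positive and negative parts of $w$ have integrals $1/24$ and $5/24$. Hence
$$\int_0^1\tau\,da\ge e^{-2/3}\big(5e^{-4/3}-e^{1/6}\big)/24>0.$$
In the interior of the segment we also have
$$\partial_a\partial_b\mathsf R=be^{-(1+\|u\|^2)/2}\big(4ae^w+\sinh a-a\cosh a\big)>0,$$
because $4/e+1>\cosh1$. Thus $\mathbb M(\beta\nu)$ is positive definite on $V^\perp$, and its off-diagonal entry on $V$ is positive.

**(Step 2: perturbation.)** Adding $\psi$ changes $\mathsf R$, $g$ and $H$ by $O(\|\psi\|_{C^2})$, uniformly in $u$ and $n$. So the sublevel set remains compact and away from the origin. The four nondegenerate critical points persist, and no others appear in that set.

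The condition $\mathbb E[G\varphi(G)]=0$ gives $\partial_a\mathsf R(0,b)\equiv0$, so the saddles stay on the line $a=0$. The symmetry $b\mapsto-b$ keeps the minimizers on the line $b=0$, and one of them is $\mu_*$.

If $\mathsf R(\mu_-)=0$, then $\varphi(-a_-x)\equiv\varphi(x)$. Large values of $x$ force $a_-=1$, and then $\psi=0$, which is excluded. This proves parts 1 and 2.

The two strict inequalities for $\mathbb M(\beta\nu)$ also persist. Furthermore,
$$\mathbb M(\beta\nu)(\beta\nu-\mu_*)=g(\beta\nu)-g(\mu_*)=0.$$
A symmetric $2\times2$ matrix with null vector $(-1,\beta)$ and positive off-diagonal entry has positive diagonal and rank one. This proves part 3. ∎

### 6.2. Construction of the link: proof of Theorem 3.1(1)

For $\varphi$ near $\cos$, let $\beta$ be the root of $\partial_b\mathsf R(0,\cdot)$ near $3^{-1/2}$. Define
$$M_j=\mathbb E[G\varphi(G)^j],\qquad N_1=\mathbb E\big[\big((\varphi'\partial_x)^{k-1}\varphi'\big)(\beta W)\big],\qquad N_2=\mathbb E\Big[\Big(\frac{G\,\mathrm{He}_3(G)}6+\frac{G^2\mathrm{He}_2(W)}2\Big)S(\beta W)\Big].$$

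**(Step 1: the constants.)** Suppose $M_1=\dots=M_{k-1}=0\ne M_k$ and $\beta_0=\beta$. By Lemma 6.1, Assumption B holds with $\beta_t\equiv\beta$ and $\Pi_t=q^t$. Neither $\beta$ nor $\lambda$ depends on $\eta$. We claim that
$$B=-N_2/\lambda,\qquad A=\lambda^{-k}M_kN_1+O(\eta)\quad\text{as }\eta\to0. \tag{6.1}$$
The first identity is a geometric sum.

For the second, define $\mathcal Df(x)=f(x-\theta\eta S(x))-f(x)$. Then $S(x_t(\theta))=((1+\mathcal D)^tS)(\beta W)$. The identity $\sum_t\binom tpq^{-t-1}=(\eta\lambda)^{-p-1}$ gives
$$A=-\sum_{p=1}^{k-1}\lambda^{-p-1}\eta^{-p}\,[\theta^{k-1}]\,\mathbb E\big[G(\mathcal D^pS)(\beta W)\big].$$
The operator $\mathcal D$ depends on $\theta$ and $\eta$ only through their product, so the $p$-th summand is a constant times $\eta^{k-1-p}$. The contribution of $p=k-1$ is
$$(-\lambda)^{-k}\,\mathbb E\big[G\big((S\partial_x)^{k-1}S\big)(\beta W)\big].$$
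Here $(S\partial_x)^{k-1}S$ is a polynomial of degree $k$ in $\varphi(G)$, with leading coefficient $(-1)^k(\varphi'\partial_x)^{k-1}\varphi'$. The lower powers of $\varphi(G)$ are uncorrelated with $G$. This proves (6.1).

**(Step 2: independent control of the functionals.)** At $\varphi=\cos$, the $k+2$ functionals $M_1,\dots,M_k,N_1,N_2$ vanish by parity, for every value of $\beta$. The variation of $\beta$ therefore does not enter their derivatives there.

Let $p_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. In an odd direction $\psi\in C_c^\infty$, the derivatives are
$$dM_j[\psi]=j\int\psi(x)\,x\cos^{j-1}(x)\,p_1(x)\,dx,\qquad dN_i[\psi]=\int\psi(x)\,U_i(x)\,p_{1/\sqrt3}(x)\,dx.$$
By integration by parts, each $U_i$ is a polynomial in $x$ whose coefficients are trigonometric polynomials. We may take $U_i$ odd, and we now find its leading term.

The highest derivative of $\psi$ in $dN_1$ is $\psi^{(k)}$, with coefficient $(-\sin x)^{k-1}$. So the leading term of $U_1$ is a nonzero multiple of $x^k\sin^{k-1}x$.

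Using $\mathbb E[G^2\cos G]=0$ and $\mathbb E[G^4\cos G]=-2e^{-1/2}$, we find
$$dN_2[\psi]=\frac1{3\sqrt e}\,\mathbb E\psi'(\beta W)+\frac12\,\mathbb E\big[\mathrm{He}_2(W)(\psi\cos)'(\beta W)\big].$$
So the leading term of $U_2$ is a nonzero multiple of $x^3\cos x$. In particular, $U_1$ and $U_2$ are linearly independent.

Suppose a linear combination of all $k+2$ kernels vanishes. Divide it by $xp_1(x)$ and let $x\to\infty$. The part coming from the $M_j$ is a polynomial in $\cos x$ that tends to zero, so its coefficients vanish. The two remaining coefficients then vanish as well.

The kernels are therefore linearly independent odd functions. Hence there are odd $\psi_1,\dots,\psi_{k+2}\in C_c^\infty$ on whose span the derivative of $(M_1,\dots,M_k,N_1,N_2)$ is invertible. For each small $\varepsilon>0$, the inverse function theorem gives $\psi=O(\varepsilon)$ in this span with
$$M_1=\dots=M_{k-1}=0,\qquad M_k=\varepsilon,\qquad N_1=-\varepsilon,\qquad N_2=\varepsilon.$$
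Fix such a link and take $\eta_0$ small. Then (A2) holds, and (6.1) gives $A<0$ and $B<0$. Lemma 6.1 supplies $\mu_-$. ∎

### 6.3. Selection of the minimizer

**Proposition 6.2.** *For the link just constructed, suppose the hypotheses of Theorem 2.3 hold and $|a_0+\Delta_n|\ge\omega/\ell$. With probability at least $1-m^{-100}$,*
$$\sup_{t\ge0}\|\mu^{(t)}-\tilde u^{(t)}\|=\tilde O(\epsilon_n).$$
*On the same event, $\mu^{(t)}\to\mu_*$ if $a_0+\Delta_n>0$, and $\limsup_t\|\mu^{(t)}-\mu_-\|=\tilde O(\epsilon_n)$ if $a_0+\Delta_n<0$.*

*Proof.* By Lemma 6.1 and (4.2), there are small constants $r_0,\sigma_*>0$ such that $H\succeq\sigma_*I$ on the balls of radius $2r_0$ around $\mu_*$ and $\mu_-$. On $\mathcal E$, also $\sigma_*I\preceq\hat H\preceq\eta^{-1}I$ on these balls.

**(Step 1: theoretical trajectories.)** Consider any theoretical trajectory $u_t=(a_t,b_t)$ with $a_0\ne0$ and $|a_0|+|b_0-\beta|$ sufficiently small. We show that, from time $\log_q(1/|a_0|)+C$ on, it stays within $r_0$ of one minimizer and converges to it. That minimizer is $\mu_*$ if $a_0>0$ and $\mu_-$ if $a_0<0$.

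Since $\eta\|H\|\le1/2$,
$$\mathsf R(u_{s+1})\le\mathsf R(u_s)-\|u_{s+1}-u_s\|^2/(2\eta). \tag{6.2}$$
Let $t=\lfloor\log_q(1/|a_0|)\rfloor$. By Lemma 5.1 there are constants $j$ and $\delta>0$ with $|a_t|-|a_{t-j}|\ge\delta$. So the loss drops by at least $\delta^2/(2\eta j)$ between these two times. As $\mathsf R(u_0)$ is close to $\mathsf R(0,\beta)$, the trajectory lies from time $t$ on in the compact set
$$\{\mathsf R\le\mathsf R(0,\beta)-\delta^2/(4\eta j)\}.$$

The only critical points in this set are the two minimizers. Outside the balls of radius $r_0$ around them, the gradient is bounded below on the set. By (6.2), the trajectory enters one of the balls within a bounded number of further steps. It then contracts to the center. Preservation of the sign of $a$ determines which ball it enters.

**(Step 2: gradient descent.)** Apply Step 1 to $\tilde u^{(t)}$. Its entrance time $t_*$ satisfies $q^{t_*}\omega\le C\ell$, so Theorem 2.3 applies up to time $t_*$. For $t\ge t_*$, induction and (4.2) keep $\mu^{(t)}$ in the corresponding ball of radius $2r_0$ and give
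$$\|\mu^{(t+1)}-\tilde u^{(t+1)}\|\le(1-\eta\sigma_*)\|\mu^{(t)}-\tilde u^{(t)}\|+\tilde O(\epsilon_n).$$
This proves the uniform bound. Finally, $\hat g(\mu_*)=0$ because the model is noiseless. So in the ball around $\mu_*$ the iterates converge to $\mu_*$ exactly. ∎

### 6.4. Proof of Theorem 3.1(2) and (3)

The initialization satisfies the hypotheses of Theorem 2.3 with probability $1-O(n^{-100})$. By Step 1 above, the limit of $u_*^{(t)}$ is then determined by the sign of $a_0$. This gives the limit $1/2$.

By (1.3),
$$\sqrt n\,(a_0+\Delta_n)\sim\mathcal N\big(A\sqrt n\,\phi^{1-k}+B\kappa_3,\ \beta^2\big).$$
Since $A\ne0$, we have $\mathbb P(|a_0+\Delta_n|<\omega/\ell)\to0$, whether $\gamma$ is finite or infinite. Proposition 6.2 now proves part 2.

If $\sqrt n\,\phi^{1-k}\ge\ell$, then with probability $1-O(n^{-100})$,
$$a_0+\Delta_n\le-|A|\phi^{1-k}/2\le-\omega/\ell.$$
Proposition 6.2 then proves part 3. ∎

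### 6.5. Proof of Theorem 3.2

Since $A,B<0$, the hypotheses give $\Delta_n<0$ and $|\Delta_n|\asymp\omega\asymp(\phi\wedge n^{1/2})^{-1}$. Thus $a_0>0$, while $a_0+\Delta_n=-a_0$.

Step 1 of Proposition 6.2 shows that $u_*^{(t)}\to\mu_*$. The proposition itself shows that $\mu^{(t)}$ eventually stays within $o(1)$ of $\mu_-$. Since $\|\mu_*-\mu_-\|=1+a_-$, part 3 follows.

Take $t_n=\lceil\log_q(1/a_0)+C\rceil$, with $C$ from that step. For $t\ge t_n$ we have $\|u_*^{(t)}-\mu_*\|\le r_0$, so $\mathbb M(u_*^{(t)})\succeq\sigma_*I$. The trajectory is bounded and lies in $V$, which gives the bound on $\|u_*^{(t)}\|_\infty$.

Lemma 5.1 gives $\mathcal B(t_n)\asymp q^{t_n}\asymp\phi\wedge n^{1/2}$, which is part 2.

Finally, Lemma 6.1(3) and the identity $\tau(\beta\nu)=0$ give
$$\big[\lambda_{\min}\mathbb M(u_*^{(t)})\big]_-+|\tau(u_*^{(t)})|\le C\|u_*^{(t)}-\beta\nu\|.$$
By Lemma 5.1, the sum of the right side over $t\le t_n$ is bounded. Hence $\mathcal B_0(t_n)\le Ct_n$, and (2.2) holds. ∎

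## Appendix A. Technical tools

**Lemma A.1.** *Suppose Assumption A holds.*

1. *For $u\in V$ with $u=\tilde O(1)$, both $g_X(u)-g(u)$ and $H_X(u)-H(u)$ are $\tilde O(n^{-1/2})$.*
2. *If $f(z,w)$ and its derivatives of order at most six are bounded by $\tilde O(1)(1+|z|)$, then*
$$\mathbb Ef(Z_1,\langle X_1,\nu\rangle)=\mathbb Ef(G,W)+\kappa_3\sum_{j=0}^3\frac{\sigma_j\,\mathbb E[\mathrm{He}_j(G)\mathrm{He}_{3-j}(W)f(G,W)]}{j!\,(3-j)!}+\tilde O(n^{-1}).$$
3. *Let $v_1,\dots,v_p\in\mathbb R^n$ be deterministic, with $p\vee\max_s\|v_s\|=\tilde O(1)$, and let $h=(\langle X_1,v_s\rangle)_{s\le p}$. If $f(z,h)$ and its derivatives of order at most three are bounded by $M(1+|z|+\|h\|)^2$, then*
$$\mathbb Ef(Z_1,h)-\mathbb Ef(G,h)=M\cdot\tilde O\big(n^{-1/2}+\max_s|\langle v_s,\mu_*\rangle|\big).$$

Part 3 does not require the vectors $v_s$ to be delocalized.

*Proof.* (1) Fix a unit vector $v$. Let $F(x)$ be $\langle x,v\rangle\mathbb E_\xi S$ or $\langle x,v\rangle^2\mathbb E_\xi S'$, with $S$ and $S'$ evaluated at $(\langle x,u\rangle,\langle x,\mu_*\rangle,\xi)$. Put $\delta=\|u\|_\infty+\|\mu_*\|_\infty=\tilde O(n^{-1/2})$. Then
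$$|\partial_i^3F(x)|\le C(1+|\langle x,v\rangle|)^2\big(\delta v_i^2+\delta^2|v_i|+\delta^3\big).$$
Replace the coordinates of $X_1$ by Gaussians one at a time. Since two moments match, Taylor's theorem bounds the total error by $C(\delta+\sqrt n\,\delta^2+n\delta^3)=\tilde O(n^{-1/2})$. Now take the supremum over $v$.

(2) Put $F(x)=f(\langle x,\mu_*\rangle,\langle x,\nu\rangle)$ and expand one order further. The $i$-th replacement contributes
$$\frac{\kappa_3}6\,\mathbb E\,\partial_i^3F(U^{(i)})+\tilde O(n^{-2}),$$
where $U^{(i)}$ is the hybrid vector with its $i$-th coordinate set to zero.

The operator $\partial_i^3=(\mu_{*,i}\partial_z+\nu_i\partial_w)^3$ has coefficients $\tilde O(n^{-3/2})$. Restoring the missing coordinate and repeating the replacement argument therefore changes $\mathbb E\,\partial_i^3F(U^{(i)})$ into $\mathbb E\,\partial_i^3F(\mathsf Z)$, with error $\tilde O(n^{-2})$. Sum over $i$ and integrate by parts.

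(3) The function $w(z,h)=\int_0^1\mathbb E(\partial_zf)(sz+\sqrt{1-s^2}\,G,h)\,ds$ solves Stein's equation
$$f(z,h)-\mathbb Ef(G,h)=zw(z,h)-\partial_zw(z,h).$$
Its derivatives of order at most two are bounded by $CM(1+|z|+\|h\|)^2$. Evaluate $w$ at $(Z_1,h)$ and expand in the single coordinate $X_{1i}$. This gives
$$\mathbb E[X_{1i}w]=\mu_{*,i}\,\mathbb E\partial_zw+\sum_sv_{s,i}\,\mathbb E\partial_{h_s}w+\tilde O(M)\Big(|\mu_{*,i}|+\sum_s|v_{s,i}|\Big)^2.$$
Multiply by $\mu_{*,i}$ and sum over $i$:
$$\mathbb E[Z_1w-\partial_zw]=\sum_s\langle v_s,\mu_*\rangle\,\mathbb E\partial_{h_s}w+\tilde O(M\|\mu_*\|_\infty).$$
The claim follows from (A3). ∎

**Lemma A.2.** *Suppose Assumption A holds and $\phi\ge\log m$. There is an event $\mathcal E$ of probability at least $1-e^{-n}$ on which $\|X\|\le C\sqrt m$, $\max_i\|X_i\|\le C\sqrt n$, and*
$$\sup_{\|u\|\le m}\big(\|\hat g(u)-g_X(u)\|+\|\hat H(u)-H_X(u)\|\big)\le C\sqrt{(\log m)/\phi}.$$

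*Proof.* The first two bounds are standard for sub-Gaussian matrices [17, Theorems 3.1.1 and 4.4.5], since $\log m\le n\le m$.

For fixed $u$ and a fixed unit vector $v$, both $\langle v,\hat g(u)\rangle$ and $\langle v,\hat H(u)v\rangle$ are averages of independent variables with bounded sub-exponential norm. By Bernstein's inequality, with $C$ large, each deviates from its mean by more than $C\sqrt{(\log m)/\phi}$ with probability at most $m^{-10n}$.

Take a union bound over a $1/4$-net of the unit sphere and a $1/m$-net of the ball of radius $m$. Given the first two bounds, $\hat g$ and $\hat H$ are $C\sqrt n$-Lipschitz, so the discretization error is at most $C\sqrt n/m$. ∎
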